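# On the information lost by sorting in smooth monotone regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monotone regression estimates based on non-decreasing rearrangements keep the values of a preliminary estimate and discard their locations. We determine when this loses information. The preliminary values are $N$ local means, computed from $n$ normal observations with known variance on a replicated equidistant design, where $N\to\infty$ and $N=o(n)$. The regression function lies in a Hölder ball of order $\beta>1$ and has a derivative bounded away from zero.

For $\beta\ge2$ the sorted means are asymptotically equivalent, in the sense of Le Cam, to the complete data if and only if $N=o(n^{(4\beta-3)/(4\beta+2)})$. For $7/4<\beta\le2$ the necessary and sufficient condition is $N=o(n^{1-1/\beta})$. For every $\beta>1$, $1\le p<\infty$ and $n^{1/3}\le N\le n^{1-\varepsilon}$ we also find the exact order of the minimax $L^p$-risk of estimates based on the sorted means. The usual rate $n^{-\beta/(2\beta+1)}$ is retained if and only if $N=O(n^{(2\beta-1)/(2\beta+1)})$. In particular, smooth uncoupled isotonic regression is as informative as ordinary regression at noise levels which exceed the spacing of the means by a power of $N$.

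AMS Subject Classification: 62B15, 62G08, 62G20

Keywords and Phrases: monotone estimation, non-decreasing rearrangements, asymptotic equivalence, uncoupled isotonic regression, undersmoothing, minimax rate

## 1 Introduction

An increasing regression function is determined by the distribution of its values. This observation underlies the density regression estimate of Dette, Neumeyer and Pilz (2006), which treats the values of an unconstrained estimate as a sample, estimates their distribution function and inverts it. The method differs in one basic respect from monotone least squares [see Brunk (1955)] and its smoothed versions [see Mukerjee (1988) or Mammen (1991)]: it forgets where each value was observed.

Much is known about estimates of this type. Chernozhukov, Fernández-Val and Galichon (2009) showed that rearranging never increases the $L^p$-error. Anevski and Fougères (2019) derived the limit law for a bandwidth of order $n^{-1/3}$, at which rearranging begins to matter, and Dette, Kroll and Volgushev (2026) treated flat target functions. Birke and Dette (2008) studied a once differentiable regression function and recommended a preliminary bandwidth of order $n^{-1/3}$. In simulations they found that the density regression estimate tolerates undersmoothing better than its competitors. These results concern particular estimates. They do not say how much undersmoothing *any* method can tolerate once the locations have been discarded, or whether discarding them costs anything at all.

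The same question arises in uncoupled, or shuffled, isotonic regression, where only the unordered responses are observed. For a fixed noise level, Rigollet and Weed (2019) proved that the minimax rate over bounded monotone functions is logarithmic [see also Balabdaoui, Doss and Durot (2021)]. Durot and Mukherjee (2024) considered vanishing noise without smoothness assumptions. Their upper bounds for the empirical risk in the shuffled model are of the order of the noise level, up to logarithmic factors. Han and Niles-Weed (2024) and Liang and Han (2025) compared shuffled samples with i.i.d. samples from the corresponding mixture. To our knowledge, the Le Cam comparison of the shuffled model with the *labelled* regression model has not been made for smooth functions.

In this paper we answer both questions for $N$ local means of $n$ normal observations with known variance on a replicated equidistant design. The regression function has Hölder smoothness $\beta>1$ and a derivative bounded away from zero, and $1/N$ plays the role of the preliminary bandwidth. First, we find the minimax $L^p$-rate of the sorted means for $n^{1/3}\le N\le n^{1-\varepsilon}$. Second, for $\beta>7/4$ we give a necessary and sufficient condition for the sorted means to be asymptotically equivalent to the complete data, in the sense used by Brown and Low (1996) and Nussbaum (1996). For example, if $\beta=2$, nothing is lost precisely when $N=o(n^{1/2})$. In this case every estimate, test or confidence band computed from the original data can be reproduced, asymptotically in distribution, from the sorted values. For $1<\beta\le3/2$ and $N\ge n^{1/3}$ equivalence always fails. For $3/2<\beta\le7/4$ we prove only the necessity of our condition.

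The likelihood of the sorted data is a permanent, and the proofs avoid evaluating it. The main tool is a bound for the Fisher information of a sorted sample of non-identically distributed normal variables (Lemma A.1). It yields both the minimax lower bound and the equivalence.

Section 2 introduces the model and a deconvolution version of the density regression estimate. The main results are stated in Section 3, and Section 4 translates them into conditions on the amount of undersmoothing. All proofs are given in the Appendix.

## 2 Monotone estimation from sorted values

Suppose that $k$ independent observations with mean $m(x_j)$ and standard normal errors are taken at each of the points $x_j=j/N$, so that the sample size is $n=Nk$. The local means are sufficient and satisfy

$$Y_j=m(x_j)+sZ_j,\qquad j=1,\dots,N, \tag{2.1}$$

with $s^2=N/n$. From now on we work with (2.1) for an arbitrary noise level $s$ and put

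$$n=N/s^2,\qquad D=n^{1/(2\beta+1)} .$$

Here $D$ is the effective number of parameters of a function of smoothness $\beta$. The following assumptions are made throughout.

(V1) The random variables $Z_j$ are independent and standard normal. The noise level $s=s_N$ is known, and $s\to0$ as $N\to\infty$.

(V2) For given $\beta>1$ and $L\ge2$ the regression function belongs to
$$\mathcal M=\{m:[0,1]\to\mathbb R\ :\ \|m\|_{C^\beta}\le L,\ m'\ge1/L\}.$$

With $r=\lceil\beta\rceil-1$, the norm $\|m\|_{C^\beta}$ is the maximum of $\|m\|_\infty,\dots,\|m^{(r)}\|_\infty$ and the Hölder constant of order $\beta-r$ of $m^{(r)}$.

We write $y^*$ for the non-decreasing rearrangement of a vector $y$, and $P^*$ for the image of a law $P$ under $y\mapsto y^*$. The law of $Y=(Y_1,\dots,Y_N)$ is denoted by $P_m$. With the local means as preliminary values, the density regression estimate is the inverse of

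$$\hat m_I^{-1}(t)=\frac1{Nh_d}\sum_{j=1}^N\int_{-\infty}^tK_d\Big(\frac{Y_j-u}{h_d}\Big)du, \tag{2.2}$$

where $K_d$ is a kernel and $h_d$ a bandwidth. This is a function of $Y^*$. The number of means $m(x_i)$ within one standard deviation of a given $m(x_j)$ is of order $1+Ns$. Sorting therefore mixes many observations when $Ns$ is large, that is, when $N$ is large compared with $n^{1/3}$.

The loss of information is measured by the deficiency

$$\Delta_N=\inf_{\mathcal K}\ \sup_{m\in\mathcal M}\|\mathcal KP_m^*-P_m\|_{TV}, \tag{2.3}$$

where the infimum is taken over all Markov kernels and $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$. Since $Y^*$ is a function of $Y$, this is the Le Cam distance between the two experiments. They are called asymptotically equivalent if $\Delta_N\to0$. In that case any risk function attainable from $Y$, for any uniformly bounded loss, is attainable from $Y^*$ up to $o(1)$ [see Le Cam (1986)].

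For the upper bounds we replace $K_d$ in (2.2) by a deconvolution kernel [see Stefanski and Carroll (1990)]. Fix a smooth even function $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. For $T>0$ let $K_T$ and $K_{T,s}$ have the Fourier transforms $\chi(\xi/T)$ and $\chi(\xi/T)e^{s^2\xi^2/2}$, and define

$$\hat F(t)=\frac1N\sum_{j=1}^N\int_{-\infty}^tK_{T,s}(u-Y_j)\,du,\qquad F_{g,T}(t)=\frac1N\sum_{j=1}^N\int_{-\infty}^tK_T(u-g(x_j))\,du .$$

Then $\mathrm E_m\hat F=F_{m,T}$. For an even integer $p\ge2$ let

$$\hat m_T\in\arg\min_{g\in\mathcal M}\|\hat F-F_{g,T}\|_{L^p(\mathbb R)} . \tag{2.4}$$

The class $\mathcal M$ is compact in the supremum norm and the criterion is continuous, so a measurable minimizer exists. The estimate $\hat m_T$ is smooth and strictly increasing, and depends on the data only through $Y^*$.

## 3 The loss of information

Unless stated otherwise, $C$ and $c$ denote positive constants which depend only on $\beta$, $L$, $p$, the constant $\kappa$ below and fixed auxiliary functions. We begin with a risk bound for (2.4).

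**Theorem 3.1.** *Assume (V1) and (V2), let $p\ge2$ be an even integer, and let $Ns\ge1$ and $1\le T\le N$. Then*

$$\sup_{m\in\mathcal M}\big(\mathrm E_m\|\hat m_T-m\|_p^p\big)^{1/p}\le C\Big(T^{-\beta}+e^{2s^2T^2}\sqrt{T/n}\Big).$$

For the best choice of $T$, no other function of the sorted values has a better rate.

**Theorem 3.2.** *Assume (V1) and (V2), let $1\le p<\infty$, and let $N^{-1}\le s\le N^{-\kappa}$ for some $\kappa>0$. Then, as $N\to\infty$,*

$$\inf_{\hat m}\ \sup_{m\in\mathcal M}\mathrm E_m\|\hat m-m\|_p\ \asymp\ n^{-\beta/(2\beta+1)}+\Big(\frac{s}{\sqrt{\log(e+sD)}}\Big)^{\beta}, \tag{3.1}$$

*where the infimum is taken over all estimates based on $Y^*$. In particular, the rate $n^{-\beta/(2\beta+1)}$ is attainable from $Y^*$ if and only if $sD=O(1)$.*

The first term in (3.1) is the classical rate for labelled data [see Stone (1982)]. The whole expression is smaller than $s$ by a power of $s$. Fan (1992) observed an analogous threshold in density deconvolution, where noise of the order of the optimal bandwidth does not affect the rate. There, however, the variance is governed by the number $N$ of observations, while in (3.1) it is governed by the much larger number $n=N/s^2$.

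To state the main result, define

$$\rho_N=\begin{cases}Ns^{2\beta-2}=ns^{2\beta},&1<\beta\le2,\\[2pt] s^4D^5=(N^5s^{8\beta-6})^{1/(2\beta+1)},&\beta\ge2.\end{cases} \tag{3.2}$$

The two expressions agree for $\beta=2$.

**Theorem 3.3.** *Assume (V1) and (V2).*

*(a) If $\beta>7/4$, then $\Delta_N\to0$ if and only if $\rho_N\to0$.*

*(b) For every $\beta>1$, if $Ns\ge1$ and $\liminf\rho_N>0$, then $\liminf\Delta_N>0$. In particular, the experiments are not asymptotically equivalent if $\beta\le3/2$ and $Ns\ge1$.*

**Remark 3.4.** The following heuristic, which is not used in the proofs, explains why the two thresholds differ. The statistic $N^{-1}\sum_je^{i\xi Y_j+s^2\xi^2/2}$ is unbiased for $N^{-1}\sum_je^{i\xi m(x_j)}$ and has variance

$$\frac{e^{s^2\xi^2}-1}{N}=\frac{\xi^2}{n}\Big(1+\frac{s^2\xi^2}2+\dots\Big).$$

The leading term is what labelled data would give. Sorting thus costs a fraction of order $s^2D^2$ of the information in each of about $D$ relevant directions. The rate is affected only if $s^2D^2$ is unbounded. A decision problem which combines all directions notices the loss as soon as $s^2D^2$ is of order $D^{-1/2}$, and this gives (3.2) for $\beta\ge2$.

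**Remark 3.5.** The randomization in Theorem 3.3(a) does not try to recover the true order. It draws a random order from the conditional law under a pilot estimate, keeps the locally linear part of the result, and replaces the remainder by fresh noise. We make no claim about its computational cost or that of (2.4). Whether $\rho_N\to0$ is sufficient for $3/2<\beta\le7/4$ remains open. The restriction $\beta>7/4$ is needed for the terms $s^{-1}A^2$ and $NA^2$ in Lemma A.2.

## 4 Consequences for undersmoothing

Let $N\ge n^{1/3}$ and $N\asymp n^\alpha$ with $1/3\le\alpha<1$, so that the preliminary estimate has resolution $n^{-\alpha}$. Substituting $s^2=N/n$ in Theorems 3.2 and 3.3 gives Table 1.

| smoothness | $Y^*$ equivalent to the complete data | rate $n^{-\beta/(2\beta+1)}$ attainable from $Y^*$ |
|---|---|---|
| $1<\beta\le3/2$ | never | iff $\alpha\le\frac{2\beta-1}{2\beta+1}$ |
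| $3/2<\beta\le7/4$ | only if $\alpha<1-\frac1\beta$ | iff $\alpha\le\frac{2\beta-1}{2\beta+1}$ |
| $7/4<\beta\le2$ | iff $\alpha<1-\frac1\beta$ | iff $\alpha\le\frac{2\beta-1}{2\beta+1}$ |
| $\beta\ge2$ | iff $\alpha<\frac{4\beta-3}{4\beta+2}$ | iff $\alpha\le\frac{2\beta-1}{2\beta+1}$ |

Table 1: *Admissible undersmoothing in model (2.1).*

Beyond the bound in the last column the minimax risk is of order $(N/(n\log n))^{\beta/2}$. This bound decreases to $1/3$ as $\beta\downarrow1$. In the present model, the exponent $1/3$ recommended by Birke and Dette (2008) is therefore the largest one which preserves the optimal rate for all $\beta>1$ simultaneously. At this exponent sorting loses information if $m'$ is only assumed Hölder continuous of order at most $1/2$, and loses none if the order exceeds $3/4$.

Both thresholds tend to $1$ as $\beta\to\infty$. Hence uncoupled isotonic regression with noise level $s=N^{-\kappa}$, for any $\kappa>0$, is asymptotically equivalent to ordinary regression over $\mathcal M$ provided that $\beta\ge2$ and $\beta>3/4+5/(8\kappa)$.

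## Appendix

We use three elementary inequalities. Let $\|g\|_{C^\beta}\le2L$, $1\le p<\infty$, $p\le q\le\infty$ and $0<\ell\le1$, and let $k\le\beta$ be a non-negative integer. Then

$$\|g^{(k)}\|_q\le C\big(\ell^{-k-1/p+1/q}\|g\|_p+\ell^{\beta-k}\big), \tag{A.1}$$

$$\|g\|_p^p\le C\Big(\frac1N\sum_j|g(x_j)|^p+N^{-p\beta}\Big). \tag{A.2}$$

Both follow by replacing $g$ by its Taylor polynomial on intervals with length of order $\ell$ and $(r+1)/N$, respectively, and using the equivalence of norms on polynomials of degree $r$. Moreover, for absolutely continuous $f$,

$$\Big|\sum_jf(x_j)-N\int_0^1f\Big|\le\int_0^1|f'| . \tag{A.3}$$

We write KL for the Kullback-Leibler divergence and use Pinsker's inequality without further mention.

**Proof of Theorem 3.1.** We first bound the stochastic error. Put $K=K_{T,s}$ and $V=\|K\|_2^2$. Plancherel's theorem and the Cauchy-Schwarz inequality give $V\le CTe^{4s^2T^2}$ and $\|K\|_\infty^2\le CTV\le CNV$.

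The gradient of $\hat F(t)$ with respect to $(Z_1,\dots,Z_N)$ has squared norm $s^2N^{-2}W(t)$, where $W(t)=\sum_jK^2(t-Y_j)$. Since $Ns\ge1$ and $m'\ge1/L$, the densities of the $Y_j$ sum to at most $CN$. Hence $\mathrm EW(t)\le CNV$, while $\int\mathrm EW(t)\,dt=NV$. The summands of $W(t)$ are independent and lie in $[0,CNV]$, so expanding the power yields $\mathrm EW(t)^{p/2}\le C(NV)^{p/2-1}\mathrm EW(t)$. The Gaussian inequality $\mathrm E|f(Z)-\mathrm Ef(Z)|^p\le C\,\mathrm E|\nabla f(Z)|^p$ [see Pisier (1986)] now gives

$$\mathrm E\|\hat F-F_{m,T}\|_p^p\le C(s^2V/N)^{p/2}=C(V/n)^{p/2}.$$

By (2.4) we have $\|F_{\hat m_T,T}-F_{m,T}\|_p\le2\|\hat F-F_{m,T}\|_p$. It therefore suffices to show that, for $m,g\in\mathcal M$,

$$\|\delta\|_p\le C(\eta+T^{-\beta}),\qquad\text{where }\delta=g-m,\quad\eta=\|F_{m,T}-F_{g,T}\|_p . \tag{A.4}$$

Extend $m^{-1}$ by the values $0$ and $1$ to a Lipschitz function on $\mathbb R$. The empirical distribution function of the $m(x_j)$ is within $1/N$ of $m^{-1}$, and so $\|F_{m,T}-m^{-1}\|_\infty\le C/T$. The same holds for $g$. Consequently

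$$\|\delta\|_1=\int_{-L}^L|m^{-1}-g^{-1}|\le C(\eta+T^{-1}).$$

If $\eta+T^{-1}$ exceeds a fixed positive constant, (A.4) is trivial. By (A.1) we may thus assume that $\|\delta\|_\infty+\|\delta'\|_\infty$ is smaller than any prescribed constant.

Extend $\delta\circ m^{-1}$ from $[m(0),m(1)]$ to a compactly supported function $u$ on $\mathbb R$ by higher order reflection and a smooth cutoff [see Hestenes (1941)]. This extension is bounded in $C^\beta$, in $C^1$ and in $L^p$. Therefore $\|u\|_{C^\beta}\le C$ and $\|u\|_p\le C\|\delta\|_p$, and we may assume $\|u'\|_\infty\le1/2$.

The function $v=u*K_{T/(2p)}$ satisfies $\|v-u\|_\infty\le CT^{-\beta}$ and $\|v\|_p\le C\|\delta\|_p$. The Fourier transform of $v^{p-1}$ vanishes outside $[-T,T]$, so that $v^{p-1}*K_T=v^{p-1}$. Hence

$$\frac1N\sum_j\int_{m(x_j)}^{g(x_j)}v^{p-1}=\int v^{p-1}\,(F_{m,T}-F_{g,T})\le C\|\delta\|_p^{p-1}\eta .$$

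Between $m(x_j)$ and $g(x_j)$ we have $|u-\delta(x_j)|\le|\delta(x_j)|/2$. Since $p-1$ is odd, the $j$th integral on the left is at least

$$|\delta(x_j)|\big(|\delta(x_j)|/2-CT^{-\beta}\big)^{p-1}\ge c|\delta(x_j)|^p-CT^{-p\beta}.$$

From (A.2) and $T\le N$ we obtain $\|\delta\|_p^p\le C(\|\delta\|_p^{p-1}\eta+T^{-p\beta})$, which implies (A.4). $\square$

The next lemma is used in both remaining proofs. It is stated for observations divided by $s$. Let $1/N\le s\le1/2$, let $m\in C^1([0,1])$ satisfy $1/L\le m'\le L$, and put

$$w=Ns,\qquad\vartheta=m/s,\qquad\vartheta_j=\vartheta(x_j),\qquad\Gamma_x(y)=e^{-\frac25(y-\vartheta(x))^2}.$$

Let $d(y)$ be the distance from $y$ to $[\vartheta(0),\vartheta(1)]$, and define $\|G\|_\vartheta^2=\int G^2(y)e^{3d(y)^2/5}dy$. We have $\Gamma_x(y)e^{3d(y)^2/10}\le e^{-(y-\vartheta(x))^2/10}$. The integral of the right hand side is at most $C$ with respect to $y$ and at most $Cs$ with respect to $x$. By the Cauchy-Schwarz inequality,

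$$\|\Gamma_x\|_\vartheta\le C,\qquad\Big\|\int_0^1b(x)\Gamma_x\,dx\Big\|_\vartheta^2\le Cs\|b\|_2^2\quad\text{for }b\in L^2([0,1]). \tag{A.5}$$

**Lemma A.1.** *Let $X_1,\dots,X_N$ be independent, where $X_j$ has the density $f_j$ of $\mathcal N(\vartheta_j,v_j)$ and $|v_j-1|\le1/20$. Let $G_j\in C^1(\mathbb R)$ satisfy $|G_j|+|G_j'|\le\alpha_j\Gamma_{x_j}$, and put $G=\sum_jG_j$ and $\xi=\sum_j(G_j'/f_j)(X_j)$. Then*

$$\mathrm E\big(\mathrm E[\xi\mid X^*]\big)^2\le\frac Cw\Big(\sum_j\alpha_j^2+\|G\|_\vartheta^2+\|G'\|_\vartheta^2\Big).$$

**Proof.** We subtract from $\xi$ a statistic whose conditional expectation vanishes. Let $\bar y$ be the point of $[\vartheta(0),\vartheta(1)]$ nearest to $y$. Choose a smooth $\varrho$ with $1_{[-L,L]}\le\varrho\le1_{[-2L,2L]}$, and define

$$\pi_j(y)=\frac{\varrho(\bar y-\vartheta_j)}{\sum_l\varrho(\bar y-\vartheta_l)},\qquad S_j=\{y:|\bar y-\vartheta_j|\le2L\}.$$

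The denominator is at least $\lfloor w\rfloor\ge w/2$, and each $y$ lies in at most $Cw$ of the sets $S_j$. Thus the $\pi_j$ form a Lipschitz partition of unity with $\pi_j+|\pi_j'|\le Cw^{-1}1_{S_j}$ almost everywhere. The functions $u_{ij}=(\pi_jG_i)'$ satisfy

$$\sum_ju_{ij}=G_i',\qquad\sum_iu_{ij}=(\pi_jG)',\qquad\int u_{ij}=0,\qquad|u_{ij}|\le\frac{C\alpha_i}w\,\Gamma_{x_i}1_{S_j}.$$

Let $b_j$ be the uniform density on $[\vartheta_j,\vartheta_j+1]$, and for $i\ne j$ put

$$\nu_{ij}=\frac{u_{ij}(X_i)b_j(X_j)-b_j(X_i)u_{ij}(X_j)}{f_i(X_i)f_j(X_j)} .$$

The numerator is antisymmetric in $(X_i,X_j)$. Therefore $\mathrm E[\nu_{ij}h(X)]=0$ for every bounded symmetric function $h$, that is, $\mathrm E[\nu_{ij}\mid X^*]=0$. We can write

$$\nu_{ij}=\frac{u_{ij}}{f_i}(X_i)-\frac{u_{ij}}{f_j}(X_j)+r_{ij},$$

$$r_{ij}=\frac{u_{ij}}{f_i}(X_i)\Big(\frac{b_j}{f_j}(X_j)-1\Big)-\Big(\frac{b_j}{f_i}(X_i)-1\Big)\frac{u_{ij}}{f_j}(X_j).$$

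Summation gives

$$\xi-\sum_{i\ne j}\nu_{ij}=\sum_j\frac{(\pi_jG)'}{f_j}(X_j)-\sum_{i\ne j}r_{ij}. \tag{A.6}$$

By Jensen's inequality it remains to bound the second moments of the two sums on the right. Put $t_{ij}=|\vartheta_i-\vartheta_j|$. We have $f_j(y)\ge ce^{-0.55(y-\vartheta_j)^2}$, and for $y\in S_j$

$$|y-\vartheta_j|\le d(y)+2L,\qquad(y-\vartheta_i)^2\ge d(y)^2+(t_{ij}-2L)_+^2 . \tag{A.7}$$

The first sum in (A.6) has independent centred terms. Its variance is at most

$$\frac C{w^2}\sum_j\int_{S_j}(G^2+G'^2)e^{0.55(d+2L)^2}\le\frac Cw\big(\|G\|_\vartheta^2+\|G'\|_\vartheta^2\big).$$

All four factors in $r_{ij}$ are centred, so $r_{ij}$ and $r_{kl}$ are uncorrelated unless $\{i,j\}=\{k,l\}$. From (A.7) we obtain

$$\int\frac{u_{ij}^2}{f_i}\le\frac{C\alpha_i^2}{w^2}e^{-0.25(t_{ij}-2L)_+^2},\qquad\int\frac{u_{ij}^2}{f_j}\le\frac{C\alpha_i^2}{w^2}e^{-0.8(t_{ij}-2L)_+^2}.$$

Furthermore $\int b_j^2/f_j\le C$ and $\int b_j^2/f_i\le Ce^{0.55(t_{ij}+1)^2}$. Hence

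$$\mathrm Er_{ij}^2\le2\int\frac{u_{ij}^2}{f_i}\int\frac{b_j^2}{f_j}+2\int\frac{b_j^2}{f_i}\int\frac{u_{ij}^2}{f_j}\le\frac{C\alpha_i^2}{w^2}e^{-t_{ij}^2/5}.$$

Since $\sum_je^{-t_{ij}^2/5}\le Cw$, the second sum in (A.6) has second moment at most $Cw^{-1}\sum_i\alpha_i^2$. $\square$

The lemma is applied as follows. Let $(P^t)_{0\le t\le1}$ be products of normal laws whose means and variances are continuously differentiable in $t$. If $\partial_tf_j=G_j'$, then $\xi$ is the score, and $\partial_tP^t(B)=\mathrm E_t[1_B\,\mathrm E_t[\xi\mid X^*]]$ for every symmetric set $B$. Therefore

$$\|(P^1)^*-(P^0)^*\|_{TV}^2\le\sup_t\mathrm E_t\big(\mathrm E_t[\xi\mid X^*]\big)^2. \tag{A.8}$$

**Proof of Theorem 3.2.** Put $z=sD$. Note that $D\le N$, because $n\le N^3$. It suffices to prove the upper bound for even $p$ and the lower bound for $p=1$.

*Upper bound.* If $z\le1$, apply Theorem 3.1 with $T=D$. If $z>1$, take $T=\sqrt{\log(e+z)}/(2s)\le D$. Then

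$$T^{2\beta}\,e^{4s^2T^2}\,\frac Tn=\Big(\frac{\sqrt{\log(e+z)}}{2z}\Big)^{2\beta+1}(e+z)\le C,$$

so the risk is at most $CT^{-\beta}$.

*Lower bound.* We use Assouad's lemma in the following form [see Tsybakov (2009), Chapter 2]. Let $m_\omega\in\mathcal M$ for $\omega\in\{0,1\}^J$, and let $I_1,\dots,I_J$ be disjoint intervals. Suppose that the restriction of $m_\omega$ to $I_i$ depends only on $\omega_i$, and that its two versions have $L^1$-distance at least $\zeta$. If the laws of the data for neighbouring $\omega$ have total variation distance at most $1/2$, the minimax $L^1$-risk is at least $J\zeta/4$.

Adding to the identity $\lceil D\rceil$ smooth bumps of width $1/\lceil D\rceil$ and height $cD^{-\beta}$ gives the usual bound $cD^{-\beta}$, even for labelled data. This settles the case $z\le1$.

Now let $z>1$. For a constant $A_0\ge1$ to be chosen, put

$$\Omega=A_0\sqrt{\log(e+z)},\qquad\lambda=\Omega^3,\qquad\psi(y)=\chi_0(y/\lambda)\cos(\Omega y),$$

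where $\chi_0(x)=e^{-1/x-1/(1-x)}1_{(0,1)}(x)$. Until $A_0$ is chosen, constants do not depend on it. Since $\Omega=O(\sqrt{\log N})$, we have $\lambda s\to0$. Also $\|\psi^{(k)}\|_\infty\le C_k\Omega^k$ and $\|\psi\|_1\ge c\lambda$.

The function $\chi_0$ is of Gevrey order two, so its Fourier transform is bounded by $Ce^{-c\sqrt{|\xi|}}$. The transform of $\psi$ is thus bounded by $C\lambda e^{-c\Omega^2}$ for $|\xi|\le\Omega/2$, and by $C\lambda$ everywhere. With $\phi$ the standard normal density, Plancherel's theorem gives

$$\|\psi*\phi\|_2^2+\|\psi*\phi'\|_2^2\le Ce^{-c\Omega^2}. \tag{A.9}$$

Let $J=\lfloor1/(2\lambda s)\rfloor$, $y_i=1/4+(i-1)\lambda s$, $I_i=(y_i,y_i+\lambda s)$ and $\epsilon=\gamma(s/\Omega)^\beta$. For $\omega\in[0,1]^J$ define $m_\omega$ through its inverse,

$$m_\omega^{-1}(y)=y+\epsilon\sum_{i=1}^J\omega_i\,\psi\Big(\frac{y-y_i}s\Big).$$

The perturbation has $C^\beta$-norm at most $C\gamma$, so $m_\omega\in\mathcal M$ for a small constant $\gamma\le1$. Moreover $|m_\omega''|\le C\Omega/s$. The function $m_\omega$ maps $I_i$ onto itself and depends there only on $\omega_i$. Its versions for $\omega_i=0$ and $\omega_i=1$ have the same $L^1$-distance as their inverses, namely $\zeta=\epsilon s\|\psi\|_1$. Hence $J\zeta\ge c\epsilon$, and it remains to compare neighbouring laws of $Y^*$.

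Let $t=\omega_i$ run through $[0,1]$ and write $m=m_\omega$. Then $\partial_tm=-\epsilon\,\psi((m-y_i)/s)\,m'$. The densities of $X_j=Y_j/s$ therefore satisfy $\partial_tf_j=G_j'$ with

$$G_j(y)=\frac\epsilon s\,\psi(\vartheta_j-y_i/s)\,m'(x_j)\,\phi(y-\vartheta_j).$$

We may take $\alpha_j=C\epsilon s^{-1}1_{I_i}(x_j)$, so that $w^{-1}\sum_j\alpha_j^2\le C\lambda\epsilon^2/s^2$. By (A.3) and the substitution $x\mapsto\vartheta(x)$,

$$G(y)=N\epsilon\,(\psi*\phi)(y-y_i/s)+R(y),\qquad|R|+|R'|\le\frac{C\epsilon\Omega}{s^2}\int_{I_i}\Gamma_x\,dx .$$

By (A.5) we have $\|R\|_\vartheta^2+\|R'\|_\vartheta^2\le C\lambda\Omega^2\epsilon^2/s^2$.

For the main term we use (A.9) on the set $\{d=0\}$. If $d(y)>0$, the distance from $y$ to the support of $\psi(\cdot-y_i/s)$ is at least $d(y)+1/(4s)$. This region contributes at most $CN^2\epsilon^2e^{-1/(20s^2)}$ to the squared norms, which is at most $CN^2\epsilon^2e^{-c\Omega^2}$ for large $N$.

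By Lemma A.1 and (A.8), the squared total variation distance between neighbours is at most

$$C\Big(\frac{N\epsilon^2}s\,e^{-c\Omega^2}+\frac{\Omega^5\epsilon^2}{s^2}\Big)\le C\Big(z^{2\beta+1}(e+z)^{-cA_0^2}+\Omega^5s^{2\beta-2}\Big),$$

where we used $Ns^{2\beta-1}=z^{2\beta+1}$. For a sufficiently large constant $A_0$ and all large $N$ this is at most $1/4$. The minimax risk is thus at least $c\epsilon$, which has the order of the second term in (3.1). $\square$

For Theorem 3.3 we first assume that an approximation $m_0$ of $m$ is known.

**Lemma A.2.** *Let $m,m_0\in C^1([0,1])$ have derivatives with values in $[1/L,L]$, and put $\delta=m-m_0$ and $A=\|\delta'\|_\infty$. There are Markov kernels $\mathcal R$ and $\mathcal K$, which depend on $m_0$ and $s$ but not on $m$, with the following properties.*

*(a) $\|\mathcal RP_m^*-P_m\|_{TV}^2\le CNA^2$.*

*(b) If $1/N\le s\le1/2$, if $m'$ and $m_0'$ are Lipschitz, and $B=\|\delta''\|_2+A\|m''\|_\infty$, then*

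$$\|\mathcal KP_m^*-P_m\|_{TV}^2\le C\big\{Ns^2B^2+(Ns+s^{-1})A^2\big\}. \tag{A.10}$$

**Proof.** Let $\mathcal R$ be the conditional law of $Y$ given $Y^*$ under $P_{m_0}$. It chooses an ordering $y$ of the given values with probability proportional to $\exp\{s^{-2}\sum_jm_0(x_j)y_j\}$. Thus $\mathcal RQ^*=Q$ whenever $dQ/dP_{m_0}$ is a symmetric function.

We construct such a law $Q$. Put $\theta_j=m(x_j)$, and extend $\tau=m_0\circ m^{-1}$ linearly to a $C^1$-function on $\mathbb R$. Let $Q$ be the product of the densities $q_j$ determined by

$$(\log q_j)'(y)=-\frac{\tau(y)-\tau(\theta_j)}{s^2}=-\frac{y-m_0(x_j)}{s^2}+\frac{y-\tau(y)}{s^2}.$$

The last term does not depend on $j$. Hence $dQ/dP_{m_0}$ is symmetric, and for every law $P$

$$\|\mathcal RP^*-P\|_{TV}\le2\|P-Q\|_{TV}. \tag{A.11}$$

Since $-(\log q_j)''\ge(Ls)^{-2}$, the logarithmic Sobolev inequality for strongly log-concave densities [see Bakry, Gentil and Ledoux (2014), Section 5.7] gives, for any normal density $f$,

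$$\mathrm{KL}(f,q_j)\le\frac{L^2s^2}2\int\big((\log f)'-(\log q_j)'\big)^2f . \tag{A.12}$$

As $|\tau'-1|\le LA$, this yields $\mathrm{KL}(P_m,Q)\le CNA^2$. Part (a) now follows from (A.11).

For (b) we may assume $A\le1/(20L)$, since otherwise (A.10) is trivial. Put $a=\delta'/m_0'$. Then $|a|\le LA\le1/20$, $\|a'\|_2\le CB$ and $\tau'\circ m=1/(1+a)$. In particular $\|\tau''\|_2\le CB$. Define the heteroscedastic law

$$\tilde P=\bigotimes_{j=1}^N\mathcal N\big(\theta_j,\ s^2(1+a(x_j))\big).$$

We show that sorting hides the difference between $P_m$ and $\tilde P$, that $\mathcal R$ nearly restores $\tilde P$, and that the variances can then be corrected.

*Step 1: sorting hides the change of variance.* Let $H(x,\cdot)$ be the density of $\mathcal N(\vartheta(x),1+ta(x))$, and let $f_j=H(x_j,\cdot)$. As $t$ runs through $[0,1]$, this path joins the rescaled versions of $P_m$ and $\tilde P$. By the heat equation, $\partial_tf_j=G_j'$ with $G_j=\frac12a(x_j)\partial_yH(x_j,\cdot)$. We have $|\partial_y^kH(x,\cdot)|\le C\Gamma_x$ for $k\le4$, so we may take $\alpha_j=CA$.

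The identity

$$\partial_xH=-\frac{m'}s\,\partial_yH+\frac{ta'}2\,\partial_y^2H$$

and an integration by parts give

$$\int_0^1a\,\partial_yH\,dx=-s\Big[\frac a{m'}H\Big]_{x=0}^{x=1}+s\int_0^1\Big\{\Big(\frac a{m'}\Big)'H+\frac{taa'}{2m'}\,\partial_y^2H\Big\}dx .$$

The same identity shows that $|\partial_x(a\,\partial_yH)|\le C(|a'|+A/s)\Gamma_x$. Both statements remain true with $\partial_yH$ in place of $H$. By (A.3) and $w\ge1$ it follows that

$$|G|+|G'|\le CwA(\Gamma_0+\Gamma_1)+C\int_0^1\Big\{w\big(|a'|+A|m''|\big)+\frac As\Big\}\Gamma_x\,dx .$$

Now (A.5), Lemma A.1 and (A.8) yield

$$\|P_m^*-\tilde P^*\|_{TV}^2\le\frac Cw\Big(NA^2+w^2A^2+w^2sB^2+\frac{A^2}s\Big),$$

which is bounded by the right hand side of (A.10).

*Step 2: relabelling restores $\tilde P$.* The $j$th factor of $\tilde P$ has logarithmic derivative $-\tau'(\theta_j)(y-\theta_j)/s^2$. Taylor's formula gives

$$\big(\tau(y)-\tau(\theta_j)-\tau'(\theta_j)(y-\theta_j)\big)^2\le|y-\theta_j|^3\int_{|u-\theta_j|\le|y-\theta_j|}\tau''(u)^2du .$$

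Inserting this in (A.12) and interchanging the integrals, we obtain

$$\mathrm{KL}(\tilde P,Q)\le Cs\int\tau''(u)^2\sum_je^{-(u-\theta_j)^2/(4s^2)}du\le CNs^2B^2 .$$

By (A.11) and Step 1, $\|\mathcal RP_m^*-\tilde P\|_{TV}^2$ is bounded by the right hand side of (A.10).

*Step 3: correction of the variances.* Split $\{1,\dots,N\}$ into blocks of between $\lceil w\rceil$ and $2\lceil w\rceil$ consecutive indices. Let $\Pi$ be the orthogonal projection onto the vectors which are affine on every block. Its rank is at most $2/s$. We identify functions with their vectors of values at the $x_j$. Let $\mathcal K$ consist of $\mathcal R$ followed by the randomization

$$y\mapsto m_0+\Pi(y-m_0)+s(I-\Pi)Z',$$

where $Z'$ is an independent standard normal vector. This randomization maps $\tilde P$ to

$$\mathcal N\big(m-(I-\Pi)\delta,\ s^2(I+\Pi\,\mathrm{diag}(a)\,\Pi)\big).$$

Each block corresponds to an interval $I'$ of length at most $Cs$, on which $\delta$ differs from an affine function by at most $Cs^{3/2}\|\delta''\|_{L^2(I')}$. Hence $|(I-\Pi)\delta|^2\le CNs^4B^2$. The matrix $\Pi\,\mathrm{diag}(a)\,\Pi$ has at most $2/s$ non-zero eigenvalues, each of modulus at most $LA$. The Kullback-Leibler divergence of the displayed law from $P_m$ is therefore at most $C(Ns^2B^2+A^2/s)$. This proves (A.10). $\square$

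**Proof of Theorem 3.3.** *Sufficiency in (a).* Let $\beta>7/4$ and $\rho_N\to0$. We first construct an estimate $\hat m$ based on $Y^*$, and kernels $\mathcal K_g$ indexed by $g\in\mathcal M$, such that

$$\epsilon_N=\sup_{m\in\mathcal M}\mathrm E_m\|\mathcal K_{\hat m}P_m^*-P_m\|_{TV}\to0, \tag{A.13}$$

where the expectation refers to $\hat m$. Fix an even $p$ with $2/p<\min\{3/4,(4\beta-7)/3\}$, and use the notation of Lemma A.2 with $m_0=\hat m$.

Suppose first that $Ns\ge1$. Then $s^{-1}\le n^{1/3}=D^{(2\beta+1)/3}$ and $D\le N$. For large $N$ we have $\rho_N\le1$, which in both cases of (3.2) implies $s\le D^{-5/4}$. For $\hat m=\hat m_D$, Theorem 3.1 gives $\mathrm E\|\delta\|_p^p\le CD^{-p\beta}$. By (A.1) with $\ell=1/D$ we get $\mathrm EA^2\le CD^{2-2\beta+2/p}$. Since $Ns=ns^3$,

$$(Ns+s^{-1})\,\mathrm EA^2\le C\big(D^{-3/4+2/p}+D^{(7-4\beta)/3+2/p}\big)\to0 . \tag{A.14}$$

If $\beta\ge2$, then (A.1) also gives $\mathrm EB^2\le CD^{4-2\beta}$, so that $Ns^2\,\mathrm EB^2\le Cs^4D^5=C\rho_N$. Thus (A.13) follows from Lemma A.2(b).

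If $\beta<2$, extend each $g\in\mathcal M$ linearly to a $C^1$-function on $\mathbb R$ and put $\bar g(x)=(2s)^{-1}\int_{x-s}^{x+s}g$. Then $1/L\le\bar g'\le L$, $\|\bar g-g\|_\infty\le Cs^\beta$ and $\|\bar g''\|_\infty\le Cs^{\beta-2}$. Apply Lemma A.2(b) to the smoothed versions of $m$ and $\hat m$. Smoothing does not increase $A$, and $Ns^2B^2\le CNs^{2\beta-2}=C\rho_N$. Finally $\mathrm{KL}(P_{\bar m},P_m)\le Cns^{2\beta}=C\rho_N$, and (A.13) follows again.

If $Ns<1$, add independent noise to the sorted values to raise the noise level to $1/N$. From these data compute $\hat m=\hat m_{D_0}$ with $D_0=N^{3/(2\beta+1)}$. As in (A.14), $N\,\mathrm EA^2\le CD_0^{(7-4\beta)/3+2/p}\to0$. Now (A.13) follows from Lemma A.2(a), applied at the original noise level.

It remains to make the pilot estimate independent of the values to which the kernel is applied. We combine the standard duplication of a normal observation with the two-step scheme of Nussbaum (1996). From $Y^*$ and an independent standard normal vector $Z'$ form

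$$S^+=(Y^*+sZ')^*,\qquad S^-=(Y^*-sZ')^* .$$

This pair has the same law as $((Y+sZ')^*,(Y-sZ')^*)$. Thus $S^+$ and $S^-$ are independent sorted samples from (2.1) with noise level $\sqrt2s$. The condition $\rho_N\to0$, and hence (A.13), also holds at this level. For the rest of this argument $P_m$, $\hat m$, $\mathcal K_g$ and $\epsilon_N$ refer to it.

Draw $\tilde Y^-$ from $\mathcal K_{\hat m(S^+)}(S^-,\cdot)$. The law of $(S^+,\tilde Y^-)$ is within $\epsilon_N$ of $P_m^*\otimes P_m$. Next draw $\tilde Y^+$ from $\mathcal K_{\hat m((\tilde Y^-)^*)}(S^+,\cdot)$. The law of $(\tilde Y^+,\tilde Y^-)$ is within $2\epsilon_N$ of $P_m\otimes P_m$. Consequently the law of $(\tilde Y^++\tilde Y^-)/2$ is within $2\epsilon_N$ of that of $Y$, and $\Delta_N\le2\epsilon_N\to0$.

*Proof of (b).* We show that information is lost even if the order is forgotten only within pairs. As in Ray and Schmidt-Hieber (2018), small losses in many testing problems are accumulated by counting errors.

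Fix a smooth function $\psi\not\equiv0$ with support in $(0,1)$. Let $h=\lceil Ns\rceil$, let $q\ge q_0$ be an integer, where $q_0$ is a large constant, and suppose that $\ell=2qh/N\le1$. Note that $\ell\asymp qs$. Put $k=\lfloor1/\ell\rfloor$ and $\psi_i(x)=\psi(x/\ell-i+1)$ for $i\le k$. We take either $J=k$ and $g_i=\psi_i$, or $J=1$ and $g_1=\sum_i\psi_i$. For a constant $0<\gamma\le1$ define

$$m_\omega(x)=x+\epsilon\sum_{i=1}^J\omega_ig_i(x),\qquad\epsilon=\gamma\sqrt{J/n},\qquad\omega\in\{0,1\}^J .$$

These functions belong to $\mathcal M$ if $\epsilon\le c\ell^\beta$. We claim that in this case

$$\Delta_N\ge c_\gamma\min\{1,\sqrt J/q^2\}, \tag{A.15}$$

where $c_\gamma>0$ may depend on $\gamma$.

Divide the first $2qhk$ indices into runs of length $2h$, and pair $j$ with $j+h$ within each run. Let $\mathcal F$ be the experiment in which we observe the unordered pairs and the unpaired observations. It determines $Y^*$. An unordered pair is equivalent to $(U,|W|)$, where

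$$U=\frac{Y_{j+h}+Y_j}{\sqrt2s},\qquad W=\frac{Y_{j+h}-Y_j}{\sqrt2s}$$

are independent normal variables with unit variance. Both $\mathcal F$ and the labelled experiment split into $J$ independent parts, one for each $\omega_i$. The parts are identical up to known shifts of the variables $U$.

Consider one part. It contains a number of pairs of order $N/J$. If $\omega_i=0$, each $W$ has mean $\mu=h/(\sqrt2Ns)\in[1/\sqrt2,\sqrt2]$. If $\omega_i=1$, the means of $U$ and $W$ are shifted by $\epsilon(g_i(x_{j+h})\pm g_i(x_j))/(\sqrt2s)$. Let $\lambda^2$ and $\eta$ be the sums of the squared shifts of the $U$ and of the $W$. The arguments of $\psi$ within a pair differ by $1/(2q)$. Riemann approximation of $\int\psi^2$ and $\int\psi'^2$ therefore gives, for large $q_0$,

$$\lambda^2\asymp\gamma^2,\qquad\eta\asymp\gamma^2/q^2,$$

with constants depending only on $\psi$.

Take expectations under $\omega_i=0$. Let $\Lambda_0$, $\Lambda$ and $\Lambda'$ be the likelihood ratios of the variables $U$, $W$ and $|W|$ in this part. Then $\Lambda'$ is the conditional expectation of $\Lambda$ given the $|W|$. Put $\Phi(x)=\frac12\mathrm E\min\{1,x\Lambda_0\}$. Under the uniform prior, the Bayes error probabilities for $\omega_i$ in the labelled experiment and in $\mathcal F$ are

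$$\alpha=\mathrm E\Phi(\Lambda),\qquad\alpha'=\mathrm E\Phi(\Lambda').$$

They satisfy $c\le\alpha\le\alpha'\le1/2$.

For standard normal $Z$, the $L^2$-norm of $\mathrm E[Z\mid|\mu+Z|]$ is continuous in $\mu$ and less than one. It is thus at most some $\iota<1$ on $[1/\sqrt2,\sqrt2]$. If $W$ is shifted by $\zeta$, the likelihood ratio of $|W|$ is $\mathrm E[e^{\zeta Z-\zeta^2/2}\mid|\mu+Z|]$, and its $L^2$-distance from $1$ is at most $\iota|\zeta|+C\zeta^2$. Since $\zeta^2\le\eta$ is small for large $q_0$, independence gives

$$\mathrm E(\Lambda-\Lambda')^2=\mathrm E\Lambda^2-\mathrm E\Lambda'^2\ge e^\eta-e^{(1-c)\eta}\ge c\eta .$$

Moreover $\mathrm E(\Lambda'-1)^4\le\mathrm E(\Lambda-1)^4\le C\eta^2$. By the inequalities of Markov and Cauchy-Schwarz, the event that $\Lambda$ or $\Lambda'$ lies outside $[1/2,2]$ contributes at most $C\eta^2$ to $\mathrm E(\Lambda-\Lambda')^2$.

The function $\Phi$ is concave, with $\Phi''(x)=-\frac12x^{-3}f(1/x)$, where $f$ is the lognormal density of $\Lambda_0$. Thus $\Phi''\le-c_\gamma$ on $[1/2,2]$. Expand $\Phi(\Lambda)$ around $\Lambda'$. The linear term has mean zero, and for large $q_0$ we obtain

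$$\alpha'-\alpha\ge c_\gamma q^{-2}. \tag{A.16}$$

Give $\omega$ the uniform prior. In the labelled experiment the coordinatewise Bayes rule makes a $\mathrm{Bin}(J,\alpha)$ number of errors. In $\mathcal F$ the $\omega_i$ are conditionally independent given the data. The number of errors of any randomized rule is therefore stochastically at least that of the coordinatewise Bayes rule, which is $\mathrm{Bin}(J,\alpha')$. Applying the labelled rule to the output of a kernel in (2.3), we find for every integer $t$

$$\Delta_N\ge P(\mathrm{Bin}(J,\alpha)\le t)-P(\mathrm{Bin}(J,\alpha')\le t)=J\int_\alpha^{\alpha'}P(\mathrm{Bin}(J-1,u)=t)\,du .$$

Take $t=\lfloor(J-1)\alpha\rfloor$. By Stirling's formula the integrand is at least $cJ^{-1/2}$ for $u\le\alpha+J^{-1/2}$. Together with (A.16) this proves (A.15).

Now suppose that $\rho_N\ge\rho_0$, where $0<\rho_0\le1$. If $ns^{2\beta}\ge\rho_0$, which is always the case for $\beta\le2$, take $q=q_0$ and $J=1$. Then $\epsilon\le\gamma\rho_0^{-1/2}s^\beta\le c\ell^\beta$ for a small constant $\gamma$, and (A.15) bounds $\Delta_N$ away from zero.

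Otherwise $\beta>2$ and $(sD)^{2\beta}=ns^{2\beta}/D\to0$. Take $q=\lceil1/(sD)\rceil$ and $J=k$. Then $\ell\asymp1/D$, $J\asymp D$ and $\epsilon\asymp\gamma D^{-\beta}\le c\ell^\beta$ for small $\gamma$. Since $\sqrt J/q^2\asymp s^2D^{5/2}=\sqrt{\rho_N}$, (A.15) again bounds $\Delta_N$ away from zero. The last assertion of (b) follows because $\rho_N\ge Ns$ if $\beta\le3/2$ and $s\le1$.

*Necessity in (a).* If $\rho_N$ does not tend to zero, it is bounded below along a subsequence. For $\beta>7/4$, (3.2) shows that $Ns<1$ would imply $\rho_N\le N^{-c}$. Hence $Ns\ge1$ eventually along this subsequence, and the proof of (b) shows that $\Delta_N$ does not tend to zero. $\square$
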